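# When Newton's method needs no globalization: H-matrices and semilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method with unit steps for $Ax+g(x)=f$, where $g$ is a nondecreasing pointwise nonlinearity and $A$ is either an H-matrix with positive diagonal or a divergence-form elliptic Dirichlet operator with bounded data. We prove that the method converges from every starting point for all these equations if and only if it does so for all the scalar ones. The criterion is an inequality satisfied by every sum of a convex and a concave nondecreasing function, including $x^3$ and $\sinh x$. For exponential nonlinearities and operators with a maximum principle we obtain a sharp error recursion that does not depend on the operator. We also prove that the semismooth Newton method solves every $n$-variable linear complementarity problem whose matrix is an H-matrix with positive diagonal in at most $n+1$ iterations. With two-sided bounds and a suitable scaling the bound is $2n+1$. Finally, we determine the sign patterns of the Hessian that exclude cycling in strictly convex quadratic programs with single bounds.

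**Keywords:** Newton's method, global convergence, H-matrices, linear complementarity, semilinear elliptic equations

**Mathematics Subject Classification:** 65H10, 65J15, 90C20, 90C33

## 1 Introduction

This paper concerns the convergence of Newton's method, without line search or any other safeguard, for the *semilinear equation*

$$F(x):=Ax+g(x)-f=0 \tag{1}$$

and for the *box-constrained complementarity problem*

$$x=\operatorname{mid}\big(l,\;x-C(Mx-f),\;u\big). \tag{2}$$

In (1) the operator $A$ is linear, while $g$ is nondecreasing and acts on each component separately. In (2), mid is the componentwise median, the bounds $l<u$ may be infinite, and $C=\operatorname{diag}(c)$ has positive diagonal. The solutions of (2) do not depend on $C$. When $M$ is symmetric positive definite, (2) characterizes the minimizer of $\frac12x'Mx-f'x$ over the box.

The classical global convergence results for these problems rely on monotone iterates. They require an M-matrix together with a convex nonlinearity, or with bounds that all lie on the same side [1, 13, 17]. This leaves out equations as simple as $-\Delta x+x^3=f$ with sign-changing solutions, and the Poisson–Boltzmann equation, for which damping is the usual way to guarantee convergence [14]. It also leaves out diagonally dominant complementarity problems with off-diagonal entries of both signs. Some hypothesis is needed, since Newton's method can cycle on (2) even for positive definite $M$ [9].

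Cominetti, Mascarenhas and Silva [8] studied a situation in which the iterates are not monotone and still need no safeguard. For the continuous quadratic knapsack problem with $n$ variables and single bounds, Newton's method on the scalar dual equation stops within $n+1$ iterations. Their proof rests on an inequality of the form

$$g(\beta)-g(\alpha)\le\big(g'(\alpha)+g'(\beta)\big)(\beta-\alpha)\qquad\text{for all }\alpha<\beta. \tag{3}$$

We show that both global convergence and the iteration count survive in any dimension. Throughout, H-matrices have positive diagonal, and the elliptic operators are those of Section 2.

- If (3) holds, Newton's method for (1) converges from every starting point, for every H-matrix or elliptic operator $A$. If (3) fails, it cycles on some scalar equation.
- For nonlinearities such as $\sinh$, and under a maximum principle, it reaches accuracy $\varepsilon$ in $O(1+R+\log\log(1/\varepsilon))$ iterations. Here $R$ is an a priori bound on the initial error, and the implied constant does not depend on $A$ or on a nonnegative coefficient multiplying $g$.
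- For an H-matrix $M$, Newton's method solves (2) in at most $N+1$ iterations, where $N$ is the number of finite bounds. For variables with two finite bounds we require $c_im_{ii}\le1$.
- A sign pattern excludes cycling for all strictly convex quadratic programs with single bounds if and only if each cycle of its graph has an even number of positive entries.

The proofs do not use a merit function. They study the diameter of the set of *all future iterates*, which decreases even when the residual and the error do not.

Section 2 sets up a formulation that covers both matrices and differential operators. Section 3 proves the convergence criterion, and Section 4 the bound for exponential nonlinearities. Section 5 deals with problem (2). Section 6 compares the results with earlier work.

## 2 A common formulation

Let $X=L^\infty(\Omega)$, where $\Omega$ is a bounded domain of $\mathbb R^d$ or the finite set $\{1,\dots,n\}$. In the latter case $X=\mathbb R^n$. A *weight* is a function $p\in X$ with positive essential infimum, and it defines the norm $\|w\|=\|w/p\|_\infty$.

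We call a linear operator $A:\operatorname{dom}A\subset X\to X$ *admissible* if it has the following two properties.

**(A1)** For every $q\in X$ with $q\ge0$, the operator $A+q:\operatorname{dom}A\to X$ is bijective.

**(A2)** There are a weight $p$ and a number $\delta>0$ such that $\|(A+L)w\|\ge(L+\delta)\|w\|$ for all $w\in\operatorname{dom}A$ and all constants $L\ge0$.

In Section 4 we also use a maximum principle.

**(A3)** If $w\in\operatorname{dom}A$, $\theta\ge0$, and $w\cdot Aw\le0$ a.e. on $\{|w|>\theta\}$, then $\|w\|_\infty\le\theta$.

*Matrices.* The comparison matrix $\bar M$ of $M$ has entries $m_{ii}$ on the diagonal and $-|m_{ij}|$ elsewhere. We call $M$ an *H-matrix* if $\bar Mp>0$ for some vector $p>0$, which forces $m_{ii}>0$. Nonsingular M-matrices and strictly diagonally dominant matrices with positive diagonal are examples.

Set $\delta=\min_i(\bar Mp)_i/p_i$. If $q\ge0$ and $i$ maximizes $|w_i|/p_i$, then

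$$|((M+q)w)_i|\ge(m_{ii}+q_i)|w_i|-\sum_{j\ne i}|m_{ij}|\,p_j\|w\|\ge(q_i+\delta)\,p_i\|w\|.$$

Hence every H-matrix is admissible. Its principal submatrices are again H-matrices, so they are nonsingular.

If in addition $m_{ii}\ge\sum_{j\ne i}|m_{ij}|$ for all $i$, then (A3) holds. Indeed, suppose that $w$ satisfies the hypothesis of (A3) and $\|w\|_\infty>\theta$. Among the indices with $|w_i|=\|w\|_\infty$ take one with the smallest $p_i$. Then

$$0\ge\operatorname{sign}(w_i)(Mw)_i\ge\Big(m_{ii}-\sum_{j\ne i}|m_{ij}|\Big)|w_i|+\sum_{j\ne i}|m_{ij}|\big(|w_i|-|w_j|\big).$$

All terms on the right are nonnegative, so they vanish. Thus $m_{ii}=\sum_{j\neq i}|m_{ij}|$, and $p_j\ge p_i$ whenever $m_{ij}\neq0$. This gives $(\bar Mp)_i\le0$, a contradiction.

*Elliptic operators.* Let $Aw=-\operatorname{div}(a\nabla w)$, where the matrix field $a$ is bounded, measurable and uniformly elliptic. We take

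$$\operatorname{dom}A=\{w\in H^1_0\cap L^\infty: Aw\in L^\infty\}.$$

Let $q\ge0$ be bounded. We use two standard facts [11, Chapter 8]. For bounded $h$, the equation $(A+q)w=h$ has a unique solution in $H_0^1$, and this solution is bounded. A weak supersolution of $A+q$ with nonnegative boundary values is nonnegative.

The first fact is (A1). For (A2), take $p=1+A^{-1}1\ge1$ and $\delta=1/\|p\|_\infty$. In the weak sense,

$$(A+L)p=1+Lp\ge(L+\delta)p.$$

If $(A+L)w=h$, the second fact applied to $\|h\|\,p/(L+\delta)\pm w$ gives (A2). Property (A3) follows by testing $Aw$ against $(w-\theta)_+$ and $(-w-\theta)_+$.

*Nonlinearities.* We allow $g=g(\xi,y)$ to depend on the point $\xi\in\Omega$, and usually omit $\xi$. We assume that $g$ is continuous and nondecreasing in $y$, and that a *slope* $s(\xi,y)\ge0$ is given. Both $g$ and $s$ are Borel functions, bounded on $\Omega\times[-R,R]$ for each $R$.

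For Newton's method, $s$ is the derivative of $g$, or a one-sided derivative at a kink. Section 3 does not need this relation. The tangent at $\gamma$ is denoted by

$$T_\gamma(y)=g(\gamma)+s(\gamma)(y-\gamma).$$

With $s$ in place of $g'$, inequality (3) reads

$$T_\alpha(\beta)\ge T_\beta(\alpha)\qquad\text{for all }\alpha<\beta\text{ and all }\xi. \tag{S}$$

## 3 Newton's method for semilinear equations

Let $A$ be admissible and $f\in X$. The method is stated as Algorithm 1, and (A1) ensures that it is well defined.

---

**Algorithm 1 – Newton's method for (1)**

1. Choose any $x^0\in X$ and set $k=0$.
2. Find $x^{k+1}\in\operatorname{dom}A$ such that $Ax^{k+1}+T_{x^k}(x^{k+1})=f$.
3. Increase $k$ by one and return to Step 2.

---

Condition (S) holds for a convex nondecreasing function, because $g(\beta)-g(\alpha)\le s(\beta)(\beta-\alpha)$. For a concave one the same bound holds with $s(\alpha)$. Unlike the property of being convex or concave, (S) is preserved by nonnegative linear combinations. It therefore covers $\sinh y$, the powers $|y|^{r-1}y$ with $r\ge1$, and their multiples by bounded nonnegative functions of $\xi$.

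We use (S) through the following estimate.

**Lemma 3.1** *Assume (S), and let $s\le L$ on $[\alpha,\beta]$. Then any two of the numbers $Ly-T_\gamma(y)$, with $y,\gamma\in[\alpha,\beta]$, differ by at most $L(\beta-\alpha)$.*

*Proof.* We first check that $T_\gamma(\beta)\ge T_\eta(\alpha)$ for all $\gamma,\eta\in[\alpha,\beta]$. Tangents are nondecreasing, so for $\gamma\ge\eta$ we have

$$T_\gamma(\beta)\ge g(\gamma)\ge g(\eta)\ge T_\eta(\alpha).$$

For $\gamma<\eta$, condition (S) gives

$$T_\gamma(\beta)\ge T_\gamma(\eta)\ge T_\eta(\gamma)\ge T_\eta(\alpha).$$

Since $y\mapsto Ly-T_\gamma(y)$ is also nondecreasing, for $y,z\in[\alpha,\beta]$ we obtain

$$[Ly-T_\gamma(y)]-[Lz-T_\eta(z)]\le L(\beta-\alpha)-[T_\gamma(\beta)-T_\eta(\alpha)]\le L(\beta-\alpha).\qquad\square$$

**Theorem 3.2** *Let $A$ be admissible and assume (S). Then (1) has a unique solution $x^*$, and Algorithm 1 converges to it in $X$ from every $x^0\in X$. More precisely, the diameters $D_t=\sup_{j,k\ge t}\|x^j-x^k\|$ satisfy*

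$$D_t\le\|F(x^t)\|/\delta\quad\text{whenever }x^t\in\operatorname{dom}A, \tag{4}$$

*so the iterates are bounded. If $L$ bounds $s$ on an interval that contains their values, then*

$$\|x^t-x^*\|\le D_t\le\Big(\frac{L}{L+\delta}\Big)^tD_0. \tag{5}$$

*Proof.* For every constant $L$ and every $k\ge1$, Step 2 gives

$$(A+L)x^k=f+Lx^k-T_{x^{k-1}}(x^k). \tag{6}$$

If $x^t\in\operatorname{dom}A$, which is always the case for $t\ge1$, we also have

$$(A+L)x^t=f+Lx^t-T_{x^t}(x^t)+F(x^t). \tag{7}$$

Fix such a $t$ and some $K>t$, and consider the pointwise oscillation

$$\omega=\max_{t\le k\le K}x^k-\min_{t\le k\le K}x^k.$$

Its norm is the largest of the distances $\|x^j-x^k\|$ with $t\le j<k\le K$. Let $L$ bound $s$ on an interval that contains the values of these finitely many iterates.

Use (7) for the index $t$ and (6) for the later indices. At almost every $\xi$, all the tangents involved are taken and evaluated within one interval of length $\omega(\xi)$. Lemma 3.1 therefore yields

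$$|(A+L)(x^j-x^k)|\le L\omega+|F(x^t)|\qquad(t\le j<k\le K).$$

By (A2) we get $(L+\delta)\|\omega\|\le L\|\omega\|+\|F(x^t)\|$. The terms with $L$ cancel, and letting $K\to\infty$ proves (4).

We can now choose a single $L$ for the whole sequence. Let $t\ge0$ and $j,k\ge t+1$. By (6) and Lemma 3.1,

$$|(A+L)(x^j-x^k)|\le LD_t\,p.$$

Hence $D_{t+1}\le LD_t/(L+\delta)$. The sequence is Cauchy, and its limit $x^*$ satisfies (5).

By (S), the function $g$ is Lipschitz on bounded intervals, uniformly in $\xi$. Since the slopes $s(x^k)$ are bounded, $Ax^{k+1}=f-T_{x^k}(x^{k+1})$ converges to $f-g(x^*)$ in $X$. The inverse of $A$ is bounded by (A2), so $x^*=A^{-1}(f-g(x^*))$ solves (1).

Finally, the difference $w$ of two solutions satisfies $(A+q)w=0$, where $q\ge0$ is a bounded difference quotient of $g$. Thus $w=0$ by (A1). $\square$

In the elliptic case the convergence of $Ax^k$ in $L^\infty$ also gives convergence of $x^k$ in $H^1_0$.

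Condition (S) cannot be weakened, and its failure is already visible in one dimension.

**Corollary 3.3** *Let $g$ and $s$ be independent of $\xi$. The following are equivalent.*

(a) *Algorithm 1 converges from every starting point for every scalar equation $mx+g(x)=f$ with $m>0$.*

(b) *Condition (S) holds.*

(c) *Algorithm 1 converges from every starting point for every admissible $A$ and every $f\in X$.*

*Proof.* Theorem 3.2 shows that (b) implies (c), and (a) is a special case of (c). If (S) fails at $\alpha<\beta$, put

$$m=\frac{T_\beta(\alpha)-T_\alpha(\beta)}{\beta-\alpha}>0,\qquad f=m\beta+T_\alpha(\beta)=m\alpha+T_\beta(\alpha).$$

The iteration then maps $\alpha$ to $\beta$ and $\beta$ to $\alpha$, so (a) fails. $\square$

## 4 Newton's method with exponential nonlinearities

The rate in (5) deteriorates when $g$ has large slopes. For the Poisson–Boltzmann equation this dependence can be removed. Let $s=g'$, and suppose that $g=g_1+g_2$, where both terms are $C^2$ in $y$ and, for some $\kappa>0$,

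$$0\le g_1''\le\kappa g_1',\qquad 0\le-g_2''\le\kappa g_2'. \tag{8}$$

This implies (S). It holds for every finite sum $\sum_jb_j(\xi)\,\nu_je^{\nu_jy}$ with bounded Borel coefficients $b_j\ge0$ and $|\nu_j|\le\kappa$. Define

$$\psi(R)=R-1+e^{-R}.$$

**Lemma 4.1** *Assume (8) with $\kappa=1$. If $y,z,\gamma,\eta$ lie in an interval of length $R$ and $y-z\ge\psi(R)$, then $T_\gamma(y)\ge T_\eta(z)$.*

*Proof.* The conclusion is additive in $g$, and the reflection $g(y)\mapsto-g(-y)$ exchanges the two conditions in (8). We may thus assume that $g=g_1$.

Let the interval be $[\alpha,\beta]$, and set $\sigma=z-\alpha$, $\tau=\beta-y$ and $h=1-e^{-R}$. The hypothesis says that $\sigma+\tau\le h$.

Convexity gives $T_\eta(z)\le g(z)$. Moreover, $\gamma\mapsto T_\gamma(y)$ has derivative $g''(\gamma)(y-\gamma)$, so its minimum over $[\alpha,\beta]$ is attained at an endpoint. It suffices to show that $T_\alpha(y)\ge g(z)$ and $T_\beta(y)\ge g(z)$.

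By (8), for $v\in[\alpha,\beta]$ we have $s(\beta)e^{v-\beta}\le s(v)\le s(\alpha)e^{v-\alpha}$. Integrating these bounds gives

$$\begin{aligned}
T_\alpha(y)-g(z)&\ge s(\alpha)\,\big[R-\tau-(e^\sigma-1)\big],\\
T_\beta(y)-g(z)&\ge s(\beta)\,\big[1-(1-h)e^{\sigma}-\tau\big].
\end{aligned}$$

The first bracket is nonnegative because

$$\tau+e^\sigma-1\le e^h-1\le-\log(1-h)=R,$$

where the second inequality compares power series term by term. The second bracket is at least $\sigma-(1-h)(e^\sigma-1)$. This is nonnegative because $e^\sigma-1\le\sigma/(1-\sigma)\le\sigma/(1-h)$. $\square$

**Theorem 4.2** *Let $A$ be admissible and satisfy (A3), and assume (8). For any run of Algorithm 1, the numbers $R_t=\kappa\sup_{j,k\ge t}\|x^j-x^k\|_\infty$ satisfy*

$$R_{t+1}\le\psi(R_t). \tag{9}$$

*If $x^0\in\operatorname{dom}A$ and $K=\lceil\kappa\|p\|_\infty\|F(x^0)\|/\delta\rceil$, then*

$$\kappa\,\|x^{K+j}-x^*\|_\infty\le2^{\,1-2^j}\qquad\text{for all }j\ge0.$$

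*Proof.* Rescaling the unknown, we may take $\kappa=1$. The numbers $R_t$ are finite by Theorem 3.2. Let $j,k\ge t+1$ and $w=x^j-x^k$. Then

$$Aw=T_{x^{k-1}}(x^k)-T_{x^{j-1}}(x^j).$$

At almost every point, the four iterates in this formula lie in an interval of length $R_t$. By Lemma 4.1, $w\cdot Aw\le0$ wherever $|w|>\psi(R_t)$. Property (A3) now gives (9).

Put $v=e^{-R}\in[0,1]$. Convexity of the exponential gives $e^v\le1+(e-1)v$, and hence

$$e^{\psi(R)}-1=e^{R-1}e^v-1\le(e^R-1)/e.$$

Together with (9), this shows that $R_t\le e^{R_t}-1\le e^{R_0-t}$. By (4) we have $R_0\le K$, so $R_K\le1$. From then on, $\psi(R)\le R^2/2$ yields $R_{K+j}\le2^{1-2^j}$. The conclusion follows from $\|x^t-x^*\|_\infty\le R_t$. $\square$

The function $\psi$ is best possible. For the scalar equation $mx+e^x=1$ and $x^0>0$, the iterates decrease to zero, so $R_t=x^t$. As $m\to0$, the iterate $x^1$ tends to $\psi(x^0)$.

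REMARK. Let $A$ be the standard finite difference approximation of $-\Delta$ on the unit cube, with zero boundary values. Then $p=1+\xi_1(1-\xi_1)/2$ satisfies $Ap\ge1$, so we can take $\delta=8/9$. For $Ax+b\sinh x=f$ and $x^0=0$, Theorem 4.2 applies with $K\le\lceil\frac{81}{64}\|f\|_\infty\rceil$. This holds on every uniform mesh and for every coefficient $b\ge0$, however large or irregular.

## 5 Newton's method with lower and upper bounds

We turn to problem (2) in $\mathbb R^n$. Its semismooth Newton iteration, also known as the primal-dual active set method [13], is Algorithm 2. For an H-matrix the linear system in Step 4 is nonsingular. Ties in Step 3 may be broken arbitrarily, and each execution of Step 4 counts as one iteration.

---

**Algorithm 2 – Newton's method for (2)**

1. Choose any $x^0\in\mathbb R^n$ and set $k=0$.
2. Compute $z^k=x^k-C(Mx^k-f)$. If $x^k=\operatorname{mid}(l,z^k,u)$, stop.
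3. Partition the indices into $I_l,I_u,I_0$ so that $z_i^k\le l_i$ on $I_l$, $z_i^k\ge u_i$ on $I_u$, and $l_i\le z_i^k\le u_i$ on $I_0$.
4. Find $x^{k+1}$ with $x_i^{k+1}=l_i$ on $I_l$, $x_i^{k+1}=u_i$ on $I_u$, and $(Mx^{k+1}-f)_i=0$ on $I_0$.
5. Increase $k$ by one and return to Step 2.

---

**Theorem 5.1** *Let $M$ be an H-matrix, and suppose that $c_im_{ii}\le1$ for each variable with two finite bounds. From any starting point, Algorithm 2 stops at a solution after at most $N+1$ iterations, where $N$ is the number of finite bounds. In particular, for any $C$ it solves the linear complementarity problem*

$$x\ge0,\qquad Mx-f\ge0,\qquad x'(Mx-f)=0$$

*in at most $n+1$ iterations.*

*Proof.* For $k\ge1$, each coordinate satisfies at least one of

$$x_i^k=z_i^k,\qquad z_i^{k-1}\le l_i=x_i^k,\qquad z_i^{k-1}\ge u_i=x_i^k. \tag{10}$$

If variable $i$ has at most one finite bound, then for $k\ge1$ either $x_i^k$ is at that bound or $(Mx^k-f)_i=0$. The position of $z_i^k$ relative to the bound is then independent of $c_i$. Decreasing these $c_i$ therefore leaves $x^1,x^2,\dots$ a valid run, and we may assume that $c_im_{ii}\le1$ for all $i$. The argument below does not use $z^0$.

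Write $z^k=Bx^k+Cf$ with $B=I-CM$. The matrix $|B|$ of absolute values satisfies

$$|B|\,p=p-C\bar Mp<p. \tag{11}$$

Suppose that the algorithm computes $x^1,\dots,x^K$, and fix $t$ with $1\le t<K$. We claim that there are an index $i$ and a finite bound $b\in\{l_i,u_i\}$ for which one of the following holds:

(i) $x_i^t\ne b$, and $x_i^k=b$ for all $k$ with $t<k\le K$;

(ii) $x_i^t=b$, and $x_i^k\ne b$ for all $k$ with $t<k\le K$.

Let $\omega_j$ be the difference between the largest and the smallest of $x_j^t,\dots,x_j^K$. If $x^{t+1}=x^t$, Steps 3 and 4 show that $x^t$ passes the test in Step 2. Since the algorithm did not stop there, $\omega\ne0$.

Choose $i$ maximizing $\omega_i/p_i$, and let $J$ be the smallest interval that contains $z_i^t,\dots,z_i^K$. By (11),

$$\operatorname{length}(J)\le(|B|\omega)_i\le(|B|p)_i\,\omega_i/p_i<\omega_i. \tag{12}$$

Suppose first that $J$ is disjoint from $[l_i,u_i]$. Then $x_i^{t+1},\dots,x_i^K$ all equal the same bound $b$. As $\omega_i>0$, we have $x_i^t\ne b$, which is (i).

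Suppose now that $J$ meets $[l_i,u_i]$. We show that $x_i^k\in J$ for $t<k\le K$. This is clear in the first case of (10). In the second case $\min J\le z_i^{k-1}\le l_i\le\max J$, and the third is symmetric. By (12), the remaining value $x_i^t$ must lie outside $J$. In particular $x_i^t\ne z_i^t$, so Step 4 placed $x_i^t$ at a bound $b$. Since $b\notin J$, we obtain (ii). This proves the claim.

In either case, $t$ is the last time at which the truth value of the equality $x_i^k=b$ changes. A given bound can thus serve for only one $t$, and so $K-1\le N$. $\square$

The bound $n+1$ is attained. Let $(Mx)_1=x_1$ and $(Mx)_i=x_i-x_{i-1}$ for $i>1$, which defines an H-matrix with $p_i=i$. Take $f=(n,-1,\dots,-1)$, $l=0$, $u=\infty$ and $C=\frac12I$. If all components of $x^0$ equal $-2n$, the iterates are

$$x^1=0,\quad x^2=(n,0,\dots,0),\quad x^3=(n,n-1,0,\dots,0),\quad\dots,\quad x^{n+1}=(n,n-1,\dots,1).$$

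Some restriction on $C$ is necessary for two-sided bounds. With $M=1$, $f=0$, $C=3$ and the box $[-1,1]$, the method alternates between the two bounds.

REMARK. Take $C=I$ and $M=I-\gamma P$, with $P$ stochastic and $0\le\gamma<1$. Then (2) is the value equation of a discounted two-player stopping game, and Algorithm 2 is policy iteration in which both players switch simultaneously [21]. This scheme can cycle in general stochastic games [24]. For stopping games it needs at most $2n+1$ iterations, whatever the discount factor.

Theorem 5.1 also gives a finite version of Theorem 3.2. Call $w\max(y-\tau,0)$ and $w\min(y-\tau,0)$, with $w>0$, *hinges*. At the kink, the slope of a hinge may be taken as either $0$ or $w$.

**Corollary 5.2** *Let $A$ be an H-matrix, and let each component of $g$ be a sum of hinges, with $N$ hinges in total. From any starting point, Algorithm 1 reaches the solution in at most $N+1$ iterations.*

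*Proof.* For each hinge $j$ of component $i$, introduce a variable $v_j$. Give it the upper bound $\tau_j$ if the hinge is a maximum, and the lower bound $\tau_j$ if it is a minimum. The variables $x$ are unbounded. Consider problem (2) with $C=I$, whose residuals in rows $i$ and $j$ are

$$(Ax-f)_i+\sum_{j\text{ in component }i}w_j(x_i-v_j)\qquad\text{and}\qquad v_j-x_i.$$

Its matrix is an H-matrix, as one sees by giving $x_i$ the weight $p_i$ and $v_j$ the weight $p_i+\varepsilon$, for small $\varepsilon>0$.

In Algorithm 2 we have $z_j^k=x_i^k$. The next iterate thus has $v_j=\tau_j$ when $x_i^k$ is on the sloped side of the hinge, and $v_j=x_i$ when it is on the flat side. In both cases $w_j(x_i-v_j)$ is the tangent of the hinge at $x_i^k$. With matching choices at ties, the two algorithms generate the same $x^k$, and Theorem 5.1 applies. $\square$

When $A$ is a positive scalar, this is the iteration bound of [8, Theorem 3.2] for knapsack problems with at least one unbounded variable. That paper also handles zero slopes by a separate rule, which we do not consider.

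We finish with strictly convex quadratic programs with *single bounds*, meaning that each variable has at most one finite bound. The *sign pattern* of a symmetric matrix is the graph of its nonzero off-diagonal entries, each edge being labelled by the sign of the entry.

**Theorem 5.3** *Let $G$ be a sign pattern on $n$ vertices.*

(a) *Suppose that every cycle of $G$ has an even number of positive edges. Then Algorithm 2 stops within $n+1$ iterations for every symmetric positive definite $M$ with pattern $G$, all single bounds, and all $f$, $C$ and $x^0$.*

(b) *Otherwise, Algorithm 2 cycles for some symmetric positive definite $M$ with pattern $G$, and some single bounds, $f$ and $x^0$.*

*In particular, (a) applies when $G$ is a forest, and hence to all symmetric positive definite tridiagonal matrices.*

*Proof.* (a) The parity condition gives signs $\sigma_i=\pm1$ with $\sigma_i\sigma_jm_{ij}\le0$ for all $i\ne j$ [12]. Thus $\bar M=\operatorname{diag}(\sigma)M\operatorname{diag}(\sigma)$ is positive definite with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse [3]. Taking $p=\bar M^{-1}\mathbf 1>0$ shows that $M$ is an H-matrix, and Theorem 5.1 applies.

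(b) We start from an example adapted from [9], with bounds $x\ge0$ and

$$M_0=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad f_0=\begin{pmatrix}2\\1\\-3\end{pmatrix}.$$

The leading principal minors are $4$, $11$ and $2$, so $M_0$ is positive definite. Algorithm 2 cycles through the following three points, without ties.

| $x$ | $M_0x-f_0$ |
|---|---|
| $(0,\,0,\,0)$ | $(-2,\,-1,\,3)$ |
| $(13/11,\,-6/11,\,0)$ | $(0,\,0,\,-2/11)$ |
| $(-1/3,\,0,\,-2/3)$ | $(0,\,2/3,\,0)$ |

Let $1,2,\dots,r$ be a cycle of $G$ with an odd number of positive edges. Changing the signs of variables maps runs of the algorithm to runs and preserves single bounds. We may therefore assume that $\{1,2\}$ is the only positive edge of this cycle.

Write $\hat x=(x_1,x_2,x_3)$ and consider the quadratic form

$$\hat x'M_0\hat x+5\Big[(r-2)\Big(\sum_{j=3}^{r-1}(x_j-x_{j+1})^2+(x_r-x_1)^2\Big)-(x_3-x_1)^2\Big]+\sum_{j>r}x_j^2.$$

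Its sign pattern is exactly the chosen cycle. By the Cauchy–Schwarz inequality the bracket is nonnegative, and it vanishes precisely when $x_3,x_4,\dots,x_r,x_1$ are equally spaced. Hence the form is positive definite, and its Schur complement on the first three variables is $M_0$.

Impose $\hat x\ge0$, leave the other variables unbounded, and extend $f_0$ by zeros. Step 4 then reduces to the three-variable example, so the algorithm cycles. Finally, give the remaining edges of $G$ small entries of the prescribed signs. Positive definiteness and the finitely many strict inequalities that determine the cycle are preserved. $\square$

## 6 Related work

In one dimension, Thorlund-Petersen [23] characterized the increasing functions for which Newton's method converges globally, and showed that they include sums of convex and concave increasing functions. The piecewise linear counterpart, with the iteration count, is due to Cominetti, Mascarenhas and Silva [8], whose Lemma 3.1 led us to condition (S). We claim no novelty for the scalar part of Corollary 3.3. What it adds is the passage to systems and differential equations with no further assumption on $g$.

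For systems, the standard result is the global Newton theorem for convex maps whose Jacobians have nonnegative inverses [17, Section 13.3]. The results of Brugnano and Casulli [6] and Brenner [5] also rest on convexity or concavity. Casulli and Zanolli [7] treat differences of convex functions by nesting two monotone Newton iterations, and Holst and Saied [14] use damping for the Poisson–Boltzmann equation. Theorem 3.2 concerns the unmodified iteration, and to our knowledge it is new even for $g(y)=y^3$ and $g(y)=\sinh y$. When $s$ is constant, (S) asks that $s$ be at least half the Lipschitz constant of $g$, a threshold familiar from the L-scheme [16].

For linear complementarity with an M-matrix, global convergence was proved by Aganagić [1] and by Hintermüller, Ito and Kunisch [13], and a linear iteration bound by Kanzow [15]. The paper [13] also treats small perturbations of M-matrices. Cycles exist for P-matrices [2] and for positive definite matrices [9]. Theorem 5.1 extends the linear bound to all H-matrices, for which the iterates need not be monotone. Growth of the iteration count under mesh refinement is studied in [20].

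H-matrices with positive diagonal belong to the class of hidden Z-matrices with positive principal minors [18]. For single bounds, one can use this to rewrite Algorithm 2 as policy iteration and deduce that it terminates. That argument gives no polynomial bound, since policy iteration can take exponentially many steps [10]. It is also known that these complementarity problems can be solved with a linear number of parametric pivots, using a specially computed vector [19]. Thus the contribution of Theorem 5.1 is a bound for Newton's method itself, from an arbitrary starting point, and not the polynomial solvability of the problem.

The closest counting argument we know is that of Radons and Rump [22]. For absolute value equations $z-B|z|=b$, under conditions such as $\|B\|_\infty<1/2$, they obtain $n+1$ Newton iterations by showing that the signs become correct one after another. Our proof also settles one bound per step, but it selects that bound through the oscillation of the future iterates. For double obstacle problems with monotone matrices, Bokanowski, Maroso and Zidani [4] use a nested policy iteration with a quadratic bound on the number of linear systems.
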